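# One Anchor Step: A Short Convergence Proof for Sample-Efficient Recursive Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-Efficient Recursive Policy Optimization (SERPO) takes several clipped gradient steps on each batch of rollouts. Its main theorem bounds the expected squared gradient norm by $O(I^{-2/3})+O(N^{-1})$ after $I$ batches of $N$ queries. The existing proof tracks the bias and variance of every inner estimator and controls clipping through an auxiliary event. We give a short, self-contained proof that compares the whole inner loop with one step along the anchor gradient. It yields the same inequality under the same assumptions and step-size condition, with an explicit clipping constant. The proof also accounts for the dependence of the inner iterates on the reused batch, which the original argument omits. This changes the order of the constant by a factor $\sqrt{1+|\mathcal O|/N}$, where $\mathcal O$ is the output space. An example shows that the theorem is false without this factor.

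## 1 Introduction

Group Relative Policy Optimization (GRPO) (Shao et al., 2024) trains a language model by comparing several responses to each query. Generating the responses is expensive, so it is natural to use them more than once. SERPO (Anonymous, n.d., hereafter "the source") computes an anchor gradient on a batch and then refreshes it one mini-batch at a time. Theorem 4.4 of the source guarantees approximate stationarity for this procedure. It requires neither a bounded score function nor a lower bound on output probabilities.

However, the proof is involved. It separates a drift bias from a clipping bias. Following Jin et al. (2024), it bounds the latter using the mean value theorem for the log-likelihood ratio and an auxiliary event with a tuned threshold. It then splits each inner estimator into gradient, bias and noise. Two steps also lack justification. Its Eq. (46) averages over the batch as though the inner iterates were independent of it, and its Eq. (71) applies the anchor's variance bound to all inner estimators.

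We know of no other proof of this theorem. The closest analyses of rollout reuse work under stronger conditions. Döring et al. (2026) compare sampled gradients pathwise with their values at the start of a cycle, assuming a bounded Lipschitz score. Dai et al. (2026) observe that clipped gradients need only be Lipschitz relative to the anchor, and apply this to regularized softmax policies. We use both ideas. Su et al. (2026) assume that action probabilities are bounded below, while Pang et al. (2026) draw fresh samples at each inner step.

Our contributions are the following:

- **A Short Proof.** We derive the theorem from two elementary lemmas and one step of stochastic gradient ascent. The argument needs no auxiliary event, no split into drift and clipping biases, and no mean or variance of an inner estimator.

- **Rigorous Treatment of Reuse.** The dependence between iterates and samples is handled by the inequality $F(a+b)\le F(2a)+F(2b)$, valid for every nonnegative nondecreasing $F$ on $[0,\infty)$.

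- **A Corrected Constant.** We show that the value of the clipping constant computed in the source's appendix is too small, and that ours has the right order on the same example. The convergence proof does not use this example.

## 2 Preliminaries

### 2.1 Objective and Sampling

The objective is

$$J(\theta)=\mathbb E_{q\sim\mathcal D}\,J_q(\theta),\qquad J_q(\theta)=\sum_{o\in\mathcal O}\pi_\theta(o|q)\,r(q,o).$$

At an anchor $\theta$, a batch consists of $N$ fresh independent queries from $\mathcal D$, each with $G\ge2$ independent outputs $o_j\sim\pi_\theta(\cdot|q)$. Within a group, write $r_j=r(q,o_j)$ and

$$z_j=\nabla\log\pi_\theta(o_j|q),\qquad A_j=r_j-\frac1{G-1}\sum_{l\ne j}r_l .$$

This sampling model and the leave-one-out advantage $A_j$ (Kool et al., 2019) are those of the source's Lemma A.2. Subtracting the group mean instead would only rescale the step sizes by $(G-1)/G$.

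### 2.2 Clipped Gradients

Index the $M=NG$ samples of a batch by $s$. For a clipping range $\epsilon\in(0,1)$, the clipped gradient of sample $s$ at a parameter $x$ is

$$g_s(x)=A_s\,\frac{\nabla\pi_x(o_s|q_s)}{\pi_\theta(o_s|q_s)}\;\mathbf 1\left\{\left|\frac{\pi_x(o_s|q_s)}{\pi_\theta(o_s|q_s)}-1\right|<\epsilon\right\}. \tag{1}$$

This is the estimator analyzed in the source (its Eqs. (34)–(39)).

## 3 Algorithm

In outer iteration $i$, SERPO draws a batch at the anchor $\theta_{i,0}$ and partitions it into mini-batches $\mathcal B_1,\dots,\mathcal B_T$. Given deterministic step sizes $\eta_{i,k}>0$, it computes

$$
\begin{aligned}
v_{i,0}&=\frac1M\sum_s g_s(\theta_{i,0}),\\
v_{i,k}&=v_{i,k-1}+\frac1M\sum_{s\in\mathcal B_k}\big(g_s(\theta_{i,k})-g_s(\theta_{i,0})\big) &&(1\le k\le T),\\
\theta_{i,k+1}&=\theta_{i,k}+\eta_{i,k}v_{i,k} &&(0\le k\le T).
\end{aligned}
$$

The next anchor is $\theta_{i+1,0}=\theta_{i,T+1}$, and the cumulative step size is $\tilde\eta_i=\sum_{k=0}^T\eta_{i,k}$.

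We need only one property of this recursion. Since the mini-batches are disjoint, each sample appears exactly once in each estimator:

$$v_{i,k}=\frac1M\sum_s g_s(x_{s,k})\quad\text{for some }x_{s,k}\in\{\theta_{i,0},\dots,\theta_{i,k}\}. \tag{2}$$

## 4 Theoretical Analysis

### 4.1 Theoretical Assumptions

We keep the source's three assumptions and their numbering.

**Assumption 4.1** (Policy Regularity)**.** There are $S=|\mathcal O|<\infty$ outputs, and $\theta\mapsto\nabla\pi_\theta(o|q)$ is $L$-Lipschitz on the Euclidean parameter space for all $o$ and $q$.

**Assumption 4.2** (Bounded Reward)**.** All rewards satisfy $|r(q,o)|\le R$.

It follows that $|A_j|\le2R$ and that the Lipschitz constant $\mathcal L$ of $\nabla J$ is at most $RLS$.

**Assumption 4.3** (Decomposed Bounded Variances)**.** For all $\theta$, and for all $q$ in the first inequality,

$$\mathbb E\big[\|A_jz_j-\nabla J_q(\theta)\|^2\,\big|\,q\big]\le\sigma_{output}^2,\qquad \mathbb E_q\|\nabla J_q(\theta)-\nabla J(\theta)\|^2\le\sigma_{query}^2 .$$

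The source leaves its per-response gradient $g(\theta;q,o)$ implicit. We take it to be the summand $A_jz_j$ of the anchor gradient.

Throughout, we abbreviate

$$V=\frac1N\Big(\sigma_{query}^2+\frac{\sigma_{output}^2}G\Big),\qquad C=4R\sqrt{LS},\qquad \ell=\frac{6RLS}\epsilon,\qquad \nu=\sqrt{2GS}\,\sigma_{output}.$$

### 4.2 Convergence Analysis

We outline the argument here. Appendices A and B contain the complete proof.

We compare $\theta_{i+1,0}$ with the point $\theta_{i,0}+\tilde\eta_iv_{i,0}$. That point is one step of unbiased stochastic gradient ascent, so the standard estimate of Ghadimi and Lan (2013) applies to it.

By (2), the gap between the two points is controlled by how much each $g_s$ varies on a ball containing the inner iterates. The radius of this ball is a sum of contributions, one from each sample. For a given $s$, it is at most twice the contribution of $s$ or twice that of all other samples. Given the queries, the first quantity is determined by $o_s$ and the second is independent of $o_s$, so both cases are easy to average. Isolating one sample in this way is in the spirit of stability arguments (Bousquet and Elisseeff, 2002), which Agarwal et al. (2020) apply to batch reuse in convex optimization.

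The result is the ascent inequality

$$\mathbb E\big[J(\theta_{i+1,0})-J(\theta_{i,0})\big]\ \ge\ \frac{\tilde\eta_i}4\Big(\mathbb E\|\nabla J(\theta_{i,0})\|^2-V-K_{\rm clip}^2\tilde\eta_i^2\Big), \tag{3}$$

where

$$K_{\rm clip}=2\ell C\sqrt{7+1634\,S/N}. \tag{4}$$

Summing (3) over $i$ gives the theorem.

**Theorem 4.4** (Convergence Guarantee)**.** *Let Assumptions 4.1–4.3 hold, and put $\Delta J=\sup J-J(\theta_{0,0})$. If $\mathcal L\tilde\eta_i\le1/6$ for every $i$, then the SERPO anchors satisfy*

$$\min_{0\le i<I}\mathbb E\|\nabla J(\theta_{i,0})\|^2\le\frac{4\Delta J}{\sum_{i<I}\tilde\eta_i}+\frac{K_{\rm clip}^2\sum_{i<I}\tilde\eta_i^3}{\sum_{i<I}\tilde\eta_i}+\frac1N\Big(\sigma_{query}^2+\frac{\sigma_{output}^2}G\Big). \tag{5}$$

*For $\Delta J>0$, the choice $\tilde\eta_i=\big(2\Delta J/(IK_{\rm clip}^2)\big)^{1/3}$ meets the step-size condition and gives*

$$\min_{0\le i<I}\mathbb E\|\nabla J(\theta_{i,0})\|^2\le\frac{3(2\Delta J\,K_{\rm clip})^{2/3}}{I^{2/3}}+\frac{\sigma_{query}^2}N+\frac{\sigma_{output}^2}{NG}. \tag{6}$$

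These are the source's Eqs. (15) and (16). The constant (4) does not depend on the step sizes, the variances, $I$, $T$ or $G$. It decreases with $N$, so its value at $N=1$ serves for all batch sizes and depends only on $R$, $L$, $S$ and $\epsilon$.

The source's main text does not specify $K_{\rm clip}$. Its appendix (Eqs. (50), (61) and (69)) computes a value of order at most $R^2(LS)^{3/2}/\epsilon$. Ours has this order multiplied by $\sqrt{1+S/N}$. The factor is bounded when $N\ge S$, and it cannot be dropped in general.

**Proposition 4.5** (Necessity of the Correction)**.** *There are instances satisfying the hypotheses of Theorem 4.4, with $R,L,\epsilon,G$ and both variance bounds fixed and with $S/N\to\infty$, on which (5) can hold with a constant $K$ in place of $K_{\rm clip}$ only if $K^2=\Omega(S^4/N)$.*

On these instances the source's value has square $O(S^3)$, while (4) has square $O(S^4/N)$. The proof is in Appendix C.

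### 4.3 Sample Complexity Analysis

Since $K_{\rm clip}$ is bounded uniformly in $N$, the right side of (6) falls below a target $\varepsilon_0$ with $I=O(\varepsilon_0^{-3/2})$ and $N=O(\varepsilon_0^{-1})$. The inner loop draws no samples, so $IN=O(\varepsilon_0^{-5/2})$ queries suffice. This recovers the source's bound for SERPO.

## 5 Conclusion

The inner loop of SERPO can be analyzed as a perturbation of one anchor step, with the perturbation bounded sample by sample. This gives a short proof of the convergence guarantee and a valid value for its clipping constant.

## Limitations

**Size of the Constant.** We prove the theorem with the constant (4), not with the value in the source's appendix, which Proposition 4.5 rules out. We have not optimized the numerical factors. As in the source, the constant grows with $|\mathcal O|$, which is very large for language models.

**Form of the Estimator.** Like the source's proof, ours concerns the two-sided clipping rule (1). It does not cover sign-dependent clipping that leaves large ratios uncapped. Nor does it cover division of the advantage by a random group standard deviation, which the source's Lemma A.2 treats as a fixed scale.

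## References

Naman Agarwal, Rohan Anil, Tomer Koren, Kunal Talwar, and Cyril Zhang. 2020. Stochastic optimization with laggard data pipelines. arXiv:2010.13639.

Anonymous. n.d. SERPO: Sample-efficient recursive policy optimization for large language models. ACL submission.

Olivier Bousquet and André Elisseeff. 2002. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526.

Qiming Dai, Yin Liu, and Zaiwen Wen. 2026. High-probability global convergence of stochastic PPO-Clip with regularized policy objectives. arXiv:2612.14570.

Leif Döring, Daniel Schmidt, Moritz Melcher, Sebastian Kassing, Benedikt Wille, Tilman Aach, and Simon Weissmann. 2026. An approximate ascent approach to prove convergence of PPO. arXiv:2602.03386.

Saeed Ghadimi and Guanghui Lan. 2013. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368.

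Georges Glaeser. 1963. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13(2):203–210.

Ruinan Jin, Shuai Li, and Baoxiang Wang. 2024. On stationary point convergence of PPO-Clip. In *International Conference on Learning Representations*.

Wouter Kool, Herke van Hoof, and Max Welling. 2019. Buy 4 REINFORCE samples, get a baseline for free! In *ICLR Workshop on Deep Reinforcement Learning Meets Structured Prediction*.

Lei Pang, Jun Luo, and Ruinan Jin. 2026. TIC-GRPO: Provable and efficient optimization for reinforcement learning from human feedback. arXiv:2508.02833, revised version.

Zhihong Shao, Peiyi Wang, Qihao Zhu, and others. 2024. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300.

Junwei Su, Mengfan Liu, Yanyong Zhang, and Chuan Wu. 2026. A closed-loop non-asymptotic convergence analysis of PPO with learned critics and clipping. arXiv:2610.10273.

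Michalis K. Titsias and Jiaxin Shi. 2022. Double control variates for gradient estimation in discrete latent variable models. In *International Conference on Artificial Intelligence and Statistics*. arXiv:2111.05300.

Hongyi Zhou, Kai Ye, Erhan Xu, Jin Zhu, Ying Yang, Shijin Gong, and Chengchun Shi. 2026. Demystifying group relative policy optimization: Its policy gradient is a U-statistic. arXiv:2603.01162.

## A Lemmas

A nonnegative function $f$ with $L$-Lipschitz gradient satisfies $0\le f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$. This gives the classical inequality (Glaeser, 1963), also used by Jin et al. (2024) and the source:

$$\|\nabla\pi_x(o|q)\|^2\le2L\,\pi_x(o|q). \tag{7}$$

In particular, outputs of probability zero have zero gradient, so scores have mean zero.

The first lemma uses the standard centered expansion of the leave-one-out estimator (Titsias and Shi, 2022; see also Zhou et al., 2026).

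**Lemma A.1** (Anchor Gradient)**.** *At any anchor $\theta$, the anchor gradient has mean $\nabla J(\theta)$ and variance at most $2V$. Moreover, $\|\nabla J(\theta)\|\le\nu$, and for every query,*

$$\mathbb E\big[\|(r_1-r_2)z_1\|^2\,\big|\,q\big]\le\nu^2/S. \tag{8}$$

*Proof.* Condition on $q$ and put $c_j=r_j-J_q(\theta)$, so that

$$A_jz_j=c_jz_j-\frac1{G-1}\sum_{l\ne j}c_lz_j .$$

The pairs $(c_j,z_j)$ are independent and centered. Hence $\mathbb EA_jz_j=\mathbb Ec_jz_j=\nabla J_q$, and two products $c_lz_j$ are uncorrelated unless they have the same index set $\{l,j\}$. With $P=\operatorname{Var}(c_1z_1)$ and $Q=\mathbb Ec_1^2\,\mathbb E\|z_1\|^2$, Assumption 4.3 therefore reads

$$P+Q/(G-1)\le\sigma_{output}^2 .$$

In the expansion of $\sum_jA_jz_j$, the variances of the terms add up to at most $G\sigma_{output}^2$, and each term is correlated with at most one other. The group average thus has variance at most $2\sigma_{output}^2/G$. Adding the variance across queries and dividing by $N$ gives the bound $2V$.

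By Cauchy–Schwarz, $\|\nabla J_q\|^2\le Q\le\nu^2$. Finally, the left side of (8) equals $P+\|\nabla J_q\|^2+Q\le P+2Q\le2G\sigma_{output}^2$. □

For a sample $s$ drawn at the anchor $\theta$, define

$$w_s=\frac1{\sqrt{S\,\pi_\theta(o_s|q_s)}},\qquad \delta_s(d)=\sup_{\|x-\theta\|\le d}\|g_s(x)-g_s(\theta)\|.$$

Given the queries, the weights $w_s$ are independent and have second moment at most $1$.

**Lemma A.2** (One Sample)**.** *For all $x$ and all $d\ge0$:*

- *(a)* $\|g_s(x)\|\le Cw_s$;
- *(b)* $\delta_s(d)\le w_s^2\,\ell d$;
- *(c)* $\mathbb E[\delta_s(d)\mid q_s,o_s]\le3w_s(\nu+\ell d)$.

*Proof.* Write $p(x)=\pi_x(o_s|q_s)$ and $\psi(x)=\|\nabla p(x)\|/\sqrt{p(x)}$, with $\psi=0$ where $p=0$. By (7), $\psi\le\sqrt{2L}$. Since $g_s(x)=0$ unless $p(x)\le2p(\theta)$,

$$\|g_s(x)\|\le\sqrt{2S}\,w_s|A_s|\,\psi(x). \tag{9}$$

This proves (a).

For (b), let $\|x-\theta\|\le d$. If the sample is not clipped at $x$, then $\|g_s(x)-g_s(\theta)\|\le2RLd/p(\theta)$. If it is clipped, this norm is at most $2Ru/p(\theta)$, where $u=\|\nabla p(\theta)\|$ satisfies

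$$\frac{\epsilon u^2}{2L}\le\epsilon\,p(\theta)\le|p(x)-p(\theta)|\le ud+\frac{Ld^2}2 .$$

Either $u\le Ld$, or the right side is at most $3ud/2$. Both cases give $u\le3Ld/\epsilon$, and (b) follows from $1/p(\theta)=Sw_s^2$.

For (c), let $a(x)=\sum_o\pi_x(o|q_s)\,|r(q_s,o_s)-r(q_s,o)|$, so that $\mathbb E[|A_s|\mid q_s,o_s]\le a(\theta)$. By (7) and Cauchy–Schwarz, $a$ is $2R\sqrt{2LS}$-Lipschitz. Apply (8) at the parameter $x$, keep only the term $o_1=o_s$, and use Jensen's inequality to get $\sqrt S\,a(x)\psi(x)\le\nu$. Hence, for $\|x-\theta\|\le d$,

$$\sqrt S\,a(\theta)\psi(x)\le\nu+4RLS\,d\le\nu+\ell d .$$

Bounding both $g_s(x)$ and $g_s(\theta)$ by (9) gives (c), since $2\sqrt2\le3$. □

## B Proof of Theorem 4.4

Condition on the history before batch $i$ and drop the index $i$. Write $\theta$ and $\theta^+$ for the current and next anchors, and set

$$\eta=\tilde\eta_i,\qquad\gamma=\|\nabla J(\theta)\|,\qquad\beta=2\ell C\eta,\qquad\zeta=\sqrt{3\beta\nu/M}.$$

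**The anchor step.** Smoothness, Lemma A.1 and $\mathcal L\eta\le1/6$ give

$$\mathbb EJ(\theta+\eta v_0)-J(\theta)\ge\eta\gamma^2-\frac\eta{12}(\gamma^2+2V). \tag{10}$$

**The inner loop.** Put $d_s=\eta Cw_s/M$ and $D=\sum_sd_s$. By (2) and Lemma A.2(a), $\eta\|v_k\|\le D$ for every $k$. So the ball of radius $D$ about $\theta$ contains all inner iterates, as well as $\theta^+$ and $\theta+\eta v_0$. On this ball, $\|\nabla J\|\le\min(\nu,\gamma+\ell D)$, because $\mathcal L\le\ell$. By (2) again,

$$\|\theta^+-(\theta+\eta v_0)\|\le\sum_k\eta_k\|v_k-v_0\|\le\frac\eta M\sum_s\delta_s(D).$$

Define the nondecreasing function $F_s(d)=\delta_s(d)\min(\nu,\gamma+\ell d)$. Since $D\le2\max(D-d_s,\,d_s)$,

$$J(\theta+\eta v_0)-J(\theta^+)\le\frac\eta M\sum_sF_s(D)\le\frac\eta M\sum_s\Big(F_s\big(2(D-d_s)\big)+F_s(2d_s)\Big). \tag{11}$$

For the first term, let $t=2\ell(D-d_s)=\frac\beta M\sum_{s'\ne s}w_{s'}$. Given the queries, $t$ is independent of $w_s$ and has second moment at most $\beta^2$. By Lemma A.2(b),

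$$\mathbb EF_s\big(2(D-d_s)\big)\le\mathbb E\big[w_s^2\,t(\gamma+t)\big]\le\gamma\beta+\beta^2. \tag{12}$$

For the second term, let $t=2\ell d_s=\beta w_s/M$, which is determined by $(q_s,o_s)$. Parts (b) and (c) together bound $\mathbb E[\delta_s(2d_s)\mid q_s,o_s]$ by $3w_st+\min(w_s^2t,\,3w_s\nu)$. Multiply the first summand by $\nu$ and the second by $\gamma+t$. As a minimum is at most the geometric mean,

$$\mathbb E[F_s(2d_s)\mid q_s,o_s]\le6w_st\nu+\gamma\sqrt{3w_s^3t\nu}=w_s^2\,(2\zeta^2+\gamma\zeta). \tag{13}$$

**Summation.** Combine (10)–(13), using $\mathbb Ew_s^2\le1$ and $4\gamma y\le\frac43\gamma^2+3y^2$ for $y=\beta$ and $y=\zeta$:

$$
\begin{aligned}
\frac4\eta\big(\mathbb EJ(\theta^+)-J(\theta)\big)&\ge\frac{11}3\gamma^2-\frac23V-4\gamma(\beta+\zeta)-4\beta^2-8\zeta^2\\
&\ge\gamma^2-\frac23V-7\beta^2-11\zeta^2 .
\end{aligned}
$$

The definitions give $\nu^2/M^2\le2SV/N$. Hence, by the AM–GM inequality,

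$$11\zeta^2\le33\beta\sqrt{2SV/N}\le\frac V3+1634\,\beta^2\frac SN .$$

Since $\beta^2(7+1634S/N)=K_{\rm clip}^2\eta^2$, averaging over the history proves (3). The left sides of (3) sum to at most $\Delta J$, and (5) follows.

The stated constant step satisfies $4\Delta J/(I\eta)=2K_{\rm clip}^2\eta^2$, which turns (5) into (6). It is admissible because $\Delta J\le2R$ and $K_{\rm clip}^2\ge28\ell^2C^2$ give $(RLS\eta)^3\le1/4032<6^{-3}$. □

## C Proof of Proposition 4.5

In the following example, the anchor gradient of a rare output moves the policy to a point where that same output has a much larger gradient. Reusing the sample then causes a large jump.

**The instance.** Fix a positive integer $\lambda$, to be chosen last, and let $m\to\infty$ through multiples of $2\lambda$. Constants written $c>0$ or $O(1)$ depend on neither $\lambda$ nor $m$. Use a single query and

$$G=2,\quad N=\lambda m,\quad T=1,\quad\epsilon=\tfrac12,\quad I=m^2,\quad\eta_{i,0}=\eta_{i,1}=16\lambda m^{-4}.$$

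Each update thus multiplies a sample's gradient by $\eta_{i,k}/M=8m^{-5}$.

The parameter is $(x,y)\in\mathbb R\times\mathbb R^{m^2}$. Write $\xi=m^2x$, $X=m^3x$ and $Y=m^3y$. Let $e_k$ be the standard basis vectors, let $\phi(Y)=\max(0,1-4\|Y\|^2)^2$, and put

$$f_k=\frac{\sin Y_k}m+\phi(Y-e_k)\sin\Big(X+\frac{k\pi}2\Big),\qquad1\le k\le m^2 .$$

There are $S=4m^2+1$ outputs:

| Class | Number | Probability of each | Reward |
|---|---|---|---|
| common $(k,\pm)$ | $2m^2$ | $(1\pm m^{-2}\cos\xi)/(4m^2)$ | $\pm1$ |
| rare $(k,\pm)$ | $2m^2$ | $m^{-6}(1\pm f_k/8)$ | $1$ |
| neutral | $1$ | $1/2-2m^{-4}$ | $0$ |

Each probability has an $O(1)$-Lipschitz gradient. The bumps $\phi(Y-e_k)$ have disjoint supports, so $\sum_o\|\nabla\pi(o)\|^2/\pi(o)=O(1)$ everywhere. The assumptions therefore hold with $R=1$, $\sigma_{query}=0$ and absolute constants $L$ and $\sigma_{output}$. Also $RLS\tilde\eta_i\to0$, so the step-size condition holds.

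We have $J=\cos\xi/(2m^2)+2m^{-4}$ and $\|\nabla J\|=|\sin\xi|/2$. Start at $y=0$ and $\xi=m^{-1/2}$. Then $\Delta J\le m^{-3}/4$, and the first and last terms of (5) total $O(1)/(\lambda m)$.

**Iterations without rare outputs.** A sample that is not rare has gradient in the $x$ direction, of norm at most $4|\sin\xi|$. An update with no rare sample therefore fixes $y$ and multiplies $|\sin\xi|$ by a factor within $1\pm64\lambda m^{-2}$. Consequently, $y=0$ and $|\sin\xi|=o(1)$ until the first rare draw. Moreover, over at most $n=m^2/\lambda$ iterations without rare draws, $|\sin\xi|$ retains at least a fraction $c$ of its value.

**The first rare output.** Suppose the first rare draw is $(k,+)$, it is the only rare draw in its batch, and its group partner is neutral. Its advantage is then $1$. The first update moves $Y$ from $0$ to exactly $e_k$, and moves $X$ to a value $X_1$ that does not depend on $k$. The likelihood ratio of the sample stays in $[3/4,5/4]$, so it is not clipped. In the second update it adds $\cos(X_1+k\pi/2)$ to $\xi$.

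For at least half of the indices $k$, this jump has absolute value in $[1/\sqrt2,1]$, and the iteration ends with $|\sin\xi|\ge1/2$. At $y=0$ the rare outputs are equally likely. Hence a rare draw has sign $+$ and such an index with conditional probability at least $1/4$.

**The lower bound.** The probabilities of the three classes do not depend on the parameter, so the classes of all draws are independent. The chance of any rare draw during the run is at most $2m^{-4}IM=4\lambda/m$. For $i\le n$, the event that there is none already gives $\mathbb E\|\nabla J(\theta_{i,0})\|^2\ge c/m$.

For $n<i<I$, consider the $nM=2m^3$ sample positions in iterations $i-n,\dots,i-1$. Each position has probability at least $m^{-4}/16$ of holding the only rare draw before iteration $i$ and causing a jump as above. These events are disjoint, and on each of them $\|\nabla J(\theta_{i,0})\|\ge c$. Therefore

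$$\min_{0\le i<I}\mathbb E\|\nabla J(\theta_{i,0})\|^2\ge c/m .$$

Choose $\lambda$ so large that the first and last terms of (5) total at most $c/(2m)$. Then (5) requires $K^2(32\lambda m^{-4})^2\ge c/(2m)$. Thus $K^2=\Omega(m^7)=\Omega(S^4/N)$. □
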